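\documentclass[12pt,a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,booktabs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ee}{\mathrm e}
\title{\large On the price of the ranking criterion in iterative sure independence screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
\cite{zjl} proved sure screening for iterative algorithms that rank predictors in one of three ways: by correlation with the residual, by reduction of the residual sum of squares, or by size of the fitted coefficient. Their estimates lose a factor of the condition number from each criterion to the next. We determine how much of this loss is real. Suppose that the predictors are standardized, their sparse eigenvalues lie in $[\mu,L]$, $t$ of them are relevant, and $a$ are added per iteration. For fixed $L>1$, small $\mu$, $t\ge L/(L-1)$ and $a$ up to nearly $1/\mu$, the worst-case numbers of iterations of the three non-penalized algorithms have the exact orders
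\[
\frac{t}{\mu a},\qquad \frac{t}{\mu(1+aG)},\qquad \frac{t}{\mu G(1+aG)},
\qquad\text{where } G\asymp\mu^{1-1/L}.
\]
The largest eigenvalue thus enters the exponent. The number $G$ is the smallest one-step prediction variance of a unit-variance stationary process with spectrum in $[\mu,L]$. The lower bounds persist with a LASSO or SCAD step, and they separate ISIS, Vanilla ISIS and its coefficient-ranking variant by powers of $1/\mu$.
\end{abstract}

\section{Introduction}

A screening method for a high dimensional regression should return a small model that contains every relevant predictor. The sure independence screening of \cite{sis} uses marginal correlations for this purpose, and so it can miss a predictor that matters only jointly with others. The usual remedy is to iterate: fit the current model, rank the remaining predictors, and admit a block from the top of the list.

Three rankings are in use. The ISIS algorithm of \cite{sis} ranks a predictor by its correlation with the residual. The Vanilla ISIS (Van-ISIS) of \cite{vanisis} ranks it by the reduction of the residual sum of squares (RSS) that it would bring. The variant of \cite{isisr}, called Van-ISIS-R, ranks it by the size of the coefficient that it would receive, as does the conditional screening of \cite{csis}. \cite{zjl} observed that the three scores differ only by powers of a conditional standard deviation. Extending the argument of \cite{fr}, they proved sure screening results for all three. If the sparse eigenvalues lie in $[\mu,L]$, the progress that their proof guarantees per iteration is proportional to $\mu^2/L$, $\mu^3/L^2$ and $\mu^4/L^3$, respectively. We ask whether this hierarchy belongs to the algorithms or only to the proof. One might expect the latter, since the second ranking is the locally optimal one, and since the three rankings agree in the first iteration when the predictors are standardized.

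Most earlier work concerns the first two rankings with one predictor per step, that is, orthogonal matching pursuit and forward regression. With $t$ relevant predictors, these need $O(t/\mu)$ steps up to logarithmic factors \citep{nat,ssz,zhang}. An example of \cite{fkt} shows that linear growth in the condition number is unavoidable for such methods; see \cite{as}. Under a complexity hypothesis, \cite{lmw} showed that no polynomial time algorithm for sparse least squares improves this exponent. The block version of the first ranking was studied by \cite{gomp}, and that of the second by \cite{mols} and \cite{gfr}. The last authors bound the number of iterations with blocks of size $a$ by a multiple of $tL\,\mathrm{var}(y)/(a\mu^3\beta_{\min}^2)$, which suggests a speed-up proportional to $a$. For the third ranking we know of no improvement on \cite{zjl}. We also know of no lower bound that grows faster than $1/\mu$ for any of the three.

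In this paper we find the worst-case number of iterations for each ranking, up to constants depending on $L$. The hierarchy is real, but for large blocks each level costs a factor $\mu^{-(1-1/L)}$ in place of $\mu^{-1}$. For example, let $L=2$ and $t=2$. Adding at each step the predictor with the largest fitted coefficient then takes order $\mu^{-3/2}$ steps in the worst case, against $\mu^{-1}$ for forward regression. Moreover, under the second and third rankings, larger blocks do not reduce the worst-case order of the number of iterations until $a$ exceeds $\mu^{-(1-1/L)}$.

The exponent has a simple origin. The last two rankings can favour predictors that are almost determined by those already chosen, and such predictors contribute little. They cannot all have conditional variance near $\mu$, because the product of the conditional variances is bounded below by the determinant of a correlation matrix. This gives the upper bounds. By Szeg\H{o}'s formula, the extreme case is a stationary process whose spectral density takes only the values $\mu$ and $L$. The main work lies in making the algorithm select the terms of such a process in their natural order, starting from the empty model.

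Section 2 fixes the notation and the algorithms. Section 3 states the assumptions and the theorems. Section 4 derives the theorems from five preliminary results, which are proved in the Appendix. Section 5 records what remains open.

\section{Background}

\subsection{Models and notation}

We observe $Y=X\bm\beta+\bm\epsilon\in\mathbb R^n$, where $X=[X_1,\dots,X_p]$. The true model is $\cT=\{j:\beta_j\ne0\}$, with $t=|\cT|\ge1$ and $\beta_{\min}=\min_{j\in\cT}|\beta_j|$. On $\mathbb R^n$ we use the inner product $\ip uv=u^\top v/n$ and its norm $\|\cdot\|$. The same symbols serve in abstract Euclidean spaces. Coefficient vectors carry the usual norms $|\cdot|_1$ and $|\cdot|_2$. For an index set $\cS$, let $\hat\Sigma_\cS=X_\cS^\top X_\cS/n$, and let $M_\cS$ be the projection on the orthogonal complement of the columns of $X_\cS$.

Throughout, $0<\mu<1<L$; these are the constants $\tau_{\min}$ and $\tau_{\max}$ of \cite{zjl}. The letters $c$ and $C$ denote positive constants that depend only on $L$ and may change between occurrences. The constants in $O(\cdot)$ and $\asymp$ also depend only on $L$. We put
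\[
G=L^{\frac{1-\mu}{L-\mu}}\,\mu^{\frac{L-1}{L-\mu}},\qquad \Lambda=\log(1/\mu).
\]
Then $\mu<G<1$, and $G\sim L^{1/L}\mu^{1-1/L}$ as $\mu\to0$.

\subsection{Iterative screening algorithms}

For $\alpha\in\{0,1,2\}$, the \emph{score} of $i\notin\cS$ given $\cS$ is
\begin{equation}\label{eq:score}
\frac{|\ip{X_i}{M_\cS Y}|}{\|M_\cS X_i\|^{\alpha}}.
\end{equation}
The exponents $\alpha=0,1,2$ give the screening criteria SCR1, SCR2 and SCR3 of \cite{zjl}. Indeed, for $\alpha=1$ the squared score equals $\|M_\cS Y\|^2-\|M_{\cS\cup\{i\}}Y\|^2$. For $\alpha=2$ the score is the absolute coefficient of $X_i$ in the regression of $Y$ on $X_{\cS\cup\{i\}}$. See Corollary 1 and Proposition 3 of that paper.

Fix a block size $a\ge1$ and start from $\cS_0=\emptyset$. In iteration $k$, the set $\cA_k$ consists of the $a$ indices outside $\cS_{k-1}$ with the largest scores given $\cS_{k-1}$. Ties are broken arbitrarily, and $p$ is taken large enough for all blocks to be formed. One of three selection criteria then defines $\cS_k$.
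\begin{enumerate}[label=SEL\arabic*.,align=left,leftmargin=*]
\item Put $\cS_k=\cS_{k-1}\cup\cA_k$.
\item Add to $\cS_{k-1}$ the support of a minimizer of $\|M_{\cS_{k-1}}Y-X_{\cA_k}\bm b\|^2+\sum_jp_{\lambda_n}(|b_j|)$.
\item Let $\cS_k$ be the support of a minimizer of $\|Y-X_{\cS_{k-1}\cup\cA_k}\bm b\|^2+\sum_jp_{\lambda_n}(|b_j|)$.
\end{enumerate}
The penalty is that of the LASSO or of SCAD, and we use only that $0\le p_\lambda(x)\le\lambda x$. In this terminology ISIS is SCR1-SEL2, Van-ISIS is SCR2-SEL3, and Van-ISIS-R is SCR3-SEL3.

\section{Worst-case number of iterations}

\subsection{Technical assumptions}

\begin{enumerate}[label=(A\arabic*),align=left,leftmargin=*]
\item The predictors are standardized: $\|X_i\|=1$ for all $i$.
\item For a given integer $s$, the eigenvalues of $\hat\Sigma_\cS$ lie in $[\mu,L]$ whenever $|\cS|\le s$.
\item The errors are independent of each other and of $X$, and $E\exp(x\epsilon_i)\le\exp(\sigma^2x^2/2)$ for all real $x$.
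\end{enumerate}
Assumptions (A2) and (A3) correspond to those of \cite{zjl}. We add (A1) because SCR1 and SCR3 depend on the units of measurement, so that without it they could be misled by a mere rescaling of the columns.

\subsection{Main theorems}

Define
\[
W_0=\max\{1,\,a/L\},\qquad W_1=\max\{1,\,aG/L\},\qquad W_2=G\max\{1,\,aG/L\}.
\]
We first show that order $t/(\mu W_\alpha)$ iterations suffice.

\begin{thm}\label{thm:upper}
Run SEL1 with exponent $\alpha\in\{0,1,2\}$. Let $\kappa$ be an integer with
\[
\kappa\ \ge\ \frac{120\,t}{\mu W_\alpha}+t\log(1/G)+t .
\]
If (A1)--(A3) hold with $s=a\kappa+t$, then
\[
P(\cT\subset\cS_\kappa\mid X)\ \ge\ 1-2\exp\Big(s\log p-\frac{n\mu^3\beta_{\min}^2}{32\sigma^2}\Big).
\]
\end{thm}

\begin{rmk}
The proof of \cite{zjl} requires order $\mathrm{var}(y)\beta_{\min}^{-2}\mu^{-2-\alpha}$ iterations. As $\|X\bm\beta\|^2\ge\mu t\beta_{\min}^2$, this is at best of order $t\mu^{-1-\alpha}$, and it is larger when the coefficients have unequal sizes. For $a=1$ and $\alpha\le1$, Theorem~\ref{thm:upper} has the familiar order $t/\mu$. We include these cases as a benchmark.
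\end{rmk}

Our main result is that the same order of iterations may pass before even one relevant predictor is found. It applies to all nine algorithms.

\begin{thm}\label{thm:lower}
For every $L>1$ there are $c,\mu_0>0$ with the following property. Let
\[
\mu\le\mu_0,\qquad t\ge \frac{L}{L-1},\qquad 1\le a\le\frac{1}{\mu\Lambda^7},\qquad \alpha\in\{0,1,2\}.
\]
Then there are an integer $N\ge ct/(\mu W_\alpha)$ and a correlation matrix $\Sigma$ of order $p_0=aN+t$, with all eigenvalues in $(\mu,L)$, for which the following holds.

Draw $n$ independent observations of $\bm x\sim N(\bm 0,\Sigma\oplus I_{p-p_0})$ and $y=x_1+\dots+x_t+\epsilon$, with errors as in (A3), and standardize the columns. Let $n\to\infty$ with $\log p=o(n)$ and $\lambda_n\to0$. Then, for exponent $\alpha$ and each of SEL1, SEL2 and SEL3,
\[
P\big(\cT\cap(\cA_1\cup\dots\cup\cA_N)=\emptyset\big)\to1 .
\]
\end{thm}

\begin{rmk}
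These designs satisfy (A2) with probability tending to one for every fixed $s$. In the stated range $\mu W_\alpha\le\mu a\le\Lambda^{-7}$, so the first term dominates in Theorem~\ref{thm:upper}. Hence the worst-case number of iterations under SEL1 has exact order $t/(\mu W_\alpha)$. Two block sizes illustrate the result.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & SCR1 & SCR2 & SCR3\\
\midrule
iterations, $a=1$ & $t\mu^{-1}$ & $t\mu^{-1}$ & $t\mu^{-2+1/L}$\\
iterations, $a=\lceil1/G\rceil$ & $t\mu^{-1/L}$ & $t\mu^{-1}$ & $t\mu^{-2+1/L}$\\
model size, $a=\lceil1/G\rceil$ & $t\mu^{-1}$ & $t\mu^{-2+1/L}$ & $t\mu^{-3+2/L}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the answer is not a function of the condition number $L/\mu$ up to constant factors. Doubling $L$ changes the exponent.
\end{rmk}

To compare the three named algorithms with each other, we also need upper bounds in the presence of a penalty. The classical contraction argument \citep{nat,ssz} supplies them, at the cost of a logarithm.

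\begin{thm}\label{thm:pen}
Fix $t,a,\mu,L,\sigma$ and $0<b_-\le b_+$, and put $\ell=\log\{2Ltb_+^2/(\mu b_-^2)\}$. Let $n\to\infty$ with $\log p=o(n)$ and $\lambda_n\to0$, and assume (A1) and (A3). Suppose that, for each fixed $s$, with probability tending to one (A2) holds and $b_-\le|\beta_j|\le b_+$ on $\cT$. Then $P(\cT\subset\cS_\kappa)\to1$ for ISIS with any fixed $\kappa\ge(L\ell/\mu)\max\{1,t/a\}$, and for Van-ISIS with any fixed $\kappa\ge t\ell/\mu$.
\end{thm}

Theorems \ref{thm:lower} and \ref{thm:pen} immediately give the following separation.

\begin{cor}
In the setting of Theorem~\ref{thm:pen}, let $\mu$ be small, $a=t=\lceil1/G\rceil$, $b_-=1/2$ and $b_+=2$. With probability tending to one, the number of iterations needed to cover $\cT$ is
\begin{enumerate}[label=(\roman*)]
\item at most $C\mu^{-1}\Lambda$ for ISIS, on every design;
\item at most $C\mu^{-2+1/L}\Lambda$ for Van-ISIS on every design, and at least $c\mu^{-2+1/L}$ on some design;
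\item at least $c\mu^{-3+2/L}$ for Van-ISIS-R on some design.
\end{enumerate}
\end{cor}

\section{Technical details}

\subsection{Preliminary results}

For an index set $\cS$ and $i\notin\cS$, we use the noiseless quantities
\[
E(\cS)=\|M_\cS X\bm\beta\|^2,\qquad g_i=\ip{X_i}{M_\cS X\bm\beta},\qquad d_i=\|M_\cS X_i\|.
\]
Parts (a) and (b) of the first proposition are standard; compare Propositions 2 and 4 of \cite{zjl}. Part (c) is where $G$ enters.

\begin{prop}\label{prop:basic}
Assume (A1) and (A2). Let $\cS$ and $\cA$ be disjoint, with $|\cS\cup\cA|+t\le s$.
\begin{enumerate}[label=(\alph*)]
\item We have $\mu\le d_i^2\le1$ for $i\notin\cS$, and $\mu|\bm\beta_{\cT\setminus\cS}|_2^2\le E(\cS)=\sum_{j\in\cT\setminus\cS}\beta_jg_j$.
\item The gain $E(\cS)-E(\cS\cup\cA)$ is at least $\max_{i\in\cA}g_i^2/d_i^2$ and at least $\sum_{i\in\cA}g_i^2/L$.
\item We have $\det\hat\Sigma_{\cS\cup\cA}\le\det\hat\Sigma_\cS\cdot\prod_{i\in\cA}d_i^2$ and $\det\hat\Sigma_{\cS\cup\cA}\ge G^{|\cS\cup\cA|}$.
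\end{enumerate}
\end{prop}

An inequality of Hardy type will remove the dependence on the sizes of the coefficients.

\begin{prop}\label{prop:hardy}
Let $x_1,\dots,x_t>0$, $B_r=\sum_{j\le r}x_j$ and $Q_r=\sum_{j\le r}x_j^2$. Then
$\sum_{r=1}^t(B_r^2-B_{r-1}^2)/Q_r\le4t$.
\end{prop}

The lower bound is built from two sequences of vectors. For $u\ge0$ put
\[
\phi(u)=\exp\{-(1+u)^{1/3}\},\qquad \omega(u)=\tfrac12\min\{1,L-1\}\,\phi(u).
\]
The first sequence is stationary, and its terms quickly become predictable.

\begin{prop}\label{prop:stat}
For all $u\ge0$ and $N\ge1$ there are unit vectors $V_1,\dots,V_N$ whose Gram matrix has its spectrum in $[\omega(u),L-\omega(u)]$, and for which the distance $e_k$ from $V_k$ to the span of $V_1,\dots,V_{k-1}$ satisfies
\[
e_k^2\le C\phi(u)^{1-1/L}\qquad\text{whenever } k\ge(1+u)^2 .
\]
\end{prop}

The second sequence is given by the columns of a triangular matrix. It becomes predictable more slowly, but property (c) below forces SCR3 to select it in order.

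\begin{prop}\label{prop:chain}
There is $u_0$, depending only on $L$, such that the following holds for every $u_*\ge u_0$, with $\delta=\phi(u_*)^{1-1/L}$. There are an upper triangular matrix $R=(R_{li})_{l,i\ge1}$ with unit columns and positive diagonal, and weights $1\le b_k\le C$, such that
\begin{enumerate}[label=(\alph*)]
\item the Gram matrix of the first $N$ columns has its spectrum in $[\omega(u_*)/2,\,L-\omega(u_*)/2]$, for every $N$;
\item $R_{kk}^2\ge c\delta$ for all $k$, and $\sum_{k\le N}R_{kk}^2\le CN\delta+C(1+u_*)^3\phi(u_*)^{-1/L}$ for all $N$;
\item $\displaystyle\sum_{l=k}^i|R_{li}|\,R_{ll}\,b_l\le\frac23\,b_k\sum_{l=k}^iR_{li}^2$ whenever $k<i$.
\end{enumerate}
\end{prop}

Finally, we reduce Theorem~\ref{thm:lower} to a problem about the irrelevant predictors alone.

\begin{dfn}
A \emph{trap} of length $N$ consists of unit vectors $Z_{k,j}$, arranged in blocks $k=1,\dots,N$ with $j=1,\dots,a$, and a vector $z$ in their span, subject to two conditions. First, the Gram matrix of the $Z_{k,j}$ has its spectrum in $[5\mu,L-5\mu]$. Second, for every $k$, when the scores \eqref{eq:score} are computed with response $z$ given blocks $1,\dots,k-1$, each score in block $k$ is at least $1$ and strictly exceeds all scores in later blocks. The \emph{cost} of the trap is $\|z\|^2$.
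\end{dfn}

The relevant predictors are attached so that they nearly cancel each other. This device underlies the example of \cite{fkt}.

\begin{prop}\label{prop:embed}
Let $\mu\le1/4$ and $t\ge L/(L-1)$, and take a trap of length $N$ and cost at most $t/(40\mu)$. Then there are unit vectors $X_1,\dots,X_t$ whose joint Gram matrix with the $Z_{k,j}$ has its spectrum in $(\mu,L)$, and such that the following holds for $Y=X_1+\dots+X_t$ and every $k\le N$.
\begin{enumerate}[label=(\alph*)]
\item Given blocks $1,\dots,k-1$, each score in block $k$ strictly exceeds the scores of $X_1,\dots,X_t$ and all scores in later blocks.
\item No coefficient vanishes in the regression of $Y$ on blocks $1,\dots,k$. The same holds when the residual of $Y$ from blocks $1,\dots,k-1$ is regressed on block $k$.
\end{enumerate}
\end{prop}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
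Let
\[
\nu=\max_{|\cS|<s,\ i\notin\cS}\frac{|\ip{X_i}{M_\cS\bm\epsilon}|}{\|M_\cS X_i\|}.
\]
There are at most $p^s$ pairs $(\cS,i)$, so (A3) gives
\begin{equation}\label{eq:noise}
P(\nu>x\mid X)\le2p^s\exp\{-nx^2/(2\sigma^2)\}.
\end{equation}
It is therefore enough to derive a contradiction from $\nu\le\mu^{3/2}\beta_{\min}/4$ and $\cT\not\subset\cS_\kappa$.

Write $E_k=E(\cS_k)$, which is positive for $k\le\kappa$. Call iteration $k\le\kappa$ \emph{idle} if $\cA_k\cap\cT=\emptyset$, and let $N$ be the number of idle iterations. Every other iteration adds a relevant predictor, so $N>\kappa-t$. In iteration $k$, compute $g_i$ and $d_i$ from $\cS_{k-1}$ and put
\[
m_k=\max_{j\in\cT\setminus\cS_{k-1}}|g_j|,\qquad \rho_k=\Big(\prod_{i\in\cA_k}d_i^2\Big)^{1/a}\le1 .
\]

\emph{Step 1: the gain in an idle iteration.}
By Proposition~\ref{prop:basic}(a),
\begin{equation}\label{eq:m}
m_k\ge E_{k-1}/|\bm\beta_{\cT\setminus\cS_{k-1}}|_1\ge\mu\beta_{\min}.
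\end{equation}
The score of $i$ differs from $|g_i|/d_i^\alpha$ by at most $\nu d_i^{1-\alpha}\le\nu/\sqrt\mu\le m_k/4$. Hence some relevant predictor has score at least $3m_k/4$. If the iteration is idle, every $i\in\cA_k$ has at least this score, and so $|g_i|\ge m_kd_i^\alpha/2$. Proposition~\ref{prop:basic}(b) and the inequality of arithmetic and geometric means now give
\begin{equation}\label{eq:gain}
E_{k-1}-E_k\ge\frac{m_k^2}{4}\,w(\rho_k),\qquad\text{where } w(x)=\max\{x^{(\alpha-1)_+},\,ax^\alpha/L\}.
\end{equation}
Note that $w(G)=W_\alpha$.

\emph{Step 2: an upper bound for $\sum w(\rho_k)$.}
As in \cite{dt}, we telescope the reciprocals $1/E_k$. Number the relevant predictors so that each of the nested sets $\cT\setminus\cS_k$ is an initial segment $\{1,\dots,r_k\}$. Define $B_r$ and $Q_r$ from $x_j=|\beta_j|$. For idle $k$ we have $r_k=r_{k-1}$, and \eqref{eq:m} and \eqref{eq:gain} yield
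\[
\frac{w(\rho_k)}4\le B_{r_k}^2\frac{E_{k-1}-E_k}{E_{k-1}^2}
\le\sum_{r\le r_k}(B_r^2-B_{r-1}^2)\Big(\frac1{E_k}-\frac1{E_{k-1}}\Big).
\]
If $r_k\ge r$, then $E_k\ge\mu Q_r$. So the nonnegative increments $1/E_k-1/E_{k-1}$ with $r_k\ge r$ add up to at most $1/(\mu Q_r)$. By Proposition~\ref{prop:hardy},
\begin{equation}\label{eq:budget}
\sum_{k\text{ idle}}w(\rho_k)\le\frac4\mu\sum_{r=1}^t\frac{B_r^2-B_{r-1}^2}{Q_r}\le\frac{16t}{\mu}.
\end{equation}

\emph{Step 3: a lower bound for the same sum.}
By Proposition~\ref{prop:basic}(c),
\[
\prod_{k\text{ idle}}\rho_k\ge\prod_{k\le\kappa}\rho_k\ge(\det\hat\Sigma_{\cS_\kappa})^{1/a}\ge G^\kappa\ge G^{N+t}.
\]
Since $N>t\log(1/G)$, the geometric mean of the idle $\rho_k$ is at least $G/\ee$. The function $x\mapsto w(\ee^x)$ is convex and nondecreasing, so Jensen's inequality gives
\[
\sum_{k\text{ idle}}w(\rho_k)\ge Nw(G/\ee)\ge NW_\alpha/\ee^2.
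\]
With \eqref{eq:budget} we get $N\le16\ee^2t/(\mu W_\alpha)<120t/(\mu W_\alpha)$. This contradicts $N>\kappa-t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We take $\mu$ small throughout. The first two steps construct, for every $N$, a trap of length $N$ with
\begin{equation}\label{eq:cost}
\|z\|^2\le C_0NW_\alpha+\frac{C_0}{\mu\Lambda},
\end{equation}
where $C_0$ depends only on $L$.

\emph{Step 1: the form of the blocks.}
Define $\bar u$ by $\omega(\bar u)=10\mu$. Then $\mu\le\phi(\bar u)\le C\mu$ and $1+\bar u\le\Lambda^3$. Take $V_1,\dots,V_N$ from Proposition~\ref{prop:stat} with $u=\bar u$. For some $C_1$ depending only on $L$,
\begin{equation}\label{eq:ek}
e_k^2\le C_1G\qquad\text{for } k>n_1:=\lceil\Lambda^6\rceil.
\end{equation}
The restriction on $a$ gives $an_1\le2/(\mu\Lambda)$.

Let $U_1,\dots,U_N\in\mathbb R^N$ be the columns of an upper triangular matrix $R$, to be chosen below. They will be unit vectors whose Gram matrix has its spectrum in $[5\mu,L-5\mu]$. Let $J$ be the $a\times a$ matrix with all entries $1/a$, and let $\xi_1,\dots,\xi_a$ be the columns of the projection $I-J$. Put
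\[
Z_{k,j}=a^{-1/2}U_k\oplus(V_k\otimes\xi_j),\qquad z=(z_1,\dots,z_N)\oplus0 .
\]
The Gram matrix of the $Z_{k,j}$ is $R^\top R\otimes J+\Gamma\otimes(I-J)$, where $\Gamma$ is that of the $V_k$. It has unit diagonal, and its spectrum lies in $[5\mu,L-5\mu]$.

Taking sums and differences within blocks shows that blocks $1,\dots,k-1$ span
\[
\mathrm{span}(U_1,\dots,U_{k-1})\oplus\big\{\mathrm{span}(V_1,\dots,V_{k-1})\otimes\mathrm{range}(I-J)\big\}.
\]
The first summand is spanned by the first $k-1$ coordinate vectors. Given these blocks, all members of a block $i\ge k$ therefore have the score
\begin{equation}\label{eq:blockscore}
S_{i,k}=\frac{a^{-1/2}\big|\sum_{l=k}^iR_{li}z_l\big|}{\big\{a^{-1}\sum_{l=k}^iR_{li}^2+(1-a^{-1})e_{i,k}^2\big\}^{\alpha/2}}.
\end{equation}
Here $e_{i,k}$ is the distance from $V_i$ to the span of $V_1,\dots,V_{k-1}$, so that $e_{i,k}\ge e_i$ and $e_{k,k}=e_k$.

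\emph{Step 2: the choice of $R$ and $z$.}
We distinguish two cases, using a constant $c_0>0$ that is fixed in Case 2.

\textbf{Case 1:} $\alpha\le1$, or $\alpha=2$ and $aG\ge c_0$. Take $R=I$ and
\begin{equation}\label{eq:z}
z_i=(1+1/i)\,a^{1/2}\big\{a^{-1}+(1-a^{-1})e_i^2\big\}^{\alpha/2}.
\end{equation}
Then $S_{k,k}=1+1/k$, and $S_{i,k}\le1+1/i$ for $i>k$. So we have a trap. By \eqref{eq:ek} and $e_i\le1$, its cost is at most
\[
4an_1+CNa(a^{-1}+G)^\alpha .
\]
For $\alpha=0,1,2$, the factor $a(a^{-1}+G)^\alpha$ equals $a$, $1+aG$ and $G(1+aG)\{1+1/(aG)\}$, respectively. In the present case it is at most $CW_\alpha$, which proves \eqref{eq:cost}.

\textbf{Case 2:} $\alpha=2$ and $aG<c_0$. Put $\delta=C_2aG$. We choose $C_2$, depending only on $L$, so large that $\delta\ge\phi(\bar u)^{1-1/L}$ and that the bound $c\delta$ in Proposition~\ref{prop:chain}(b) is at least $10C_1aG$. We then fix $c_0=\phi(u_0)^{1-1/L}/C_2$. With these choices, $\delta=\phi(u_*)^{1-1/L}$ for some $u_*\in[u_0,\bar u]$.

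Form the direct sum of $I_{n_1}$ and the matrix of Proposition~\ref{prop:chain}, and let $R$ be its leading $N\times N$ block. The spectral requirement holds because $\omega(u_*)/2\ge5\mu$. Shift the indices of the weights accordingly, so that the first is $b_{n_1+1}$. For $i\le n_1$, let $z_i$ be $2b_{n_1+1}$ times the value \eqref{eq:z}. For $i>n_1$, let
\[
z_i=2a^{-1/2}R_{ii}b_i .
\]

Suppose that $k>n_1$. Then $ae_k^2\le R_{kk}^2/10$ by \eqref{eq:ek}, so \eqref{eq:blockscore} gives $S_{k,k}\ge2b_k/1.1$. For $i>k$, we drop $e_{i,k}$ from the denominator and apply Proposition~\ref{prop:chain}(c). This gives $S_{i,k}\le4b_k/3<S_{k,k}$.

Suppose that $k\le n_1$. Then $S_{k,k}=2b_{n_1+1}(1+1/k)$, and the blocks $k<i\le n_1$ have smaller scores, as in Case 1. For $i>n_1$, the sums in \eqref{eq:blockscore} effectively start at $l=n_1+1$. Hence $S_{i,k}\le2b_{n_1+1}<S_{k,k}$. This is immediate for $i=n_1+1$, and it follows from Proposition~\ref{prop:chain}(c) for larger $i$.

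So we again have a trap. By Proposition~\ref{prop:chain}(b), its cost is at most
\[
Can_1+\frac Ca\sum_{n_1<i\le N}R_{ii}^2\le\frac{C}{\mu\Lambda}+CNG+C\Lambda^9\mu^{-1/L}.
\]
As $G\le W_2$ and $L>1$, this proves \eqref{eq:cost}.

\emph{Step 3: the regression model.}
Take $N=\lfloor t/(80C_0\mu W_\alpha)\rfloor$. Since $\mu W_\alpha\le\Lambda^{-7}$, we have $N\ge ct/(\mu W_\alpha)$. By \eqref{eq:cost} the cost is at most $t/(40\mu)$. Let $\Sigma$ be the joint Gram matrix in Proposition~\ref{prop:embed}, with $X_1,\dots,X_t$ listed first.

In the sample, the inner products among the first $p_0$ standardized columns, and between these columns and the response, converge in probability to their values in Proposition~\ref{prop:embed}. The inner products of the other columns with these $p_0+1$ vectors are uniformly $o_P(1)$, by Gaussian and chi-square tail bounds and $\log p=o(n)$. So, for each of the $N$ fixed conditioning sets, the scores of the first $p_0$ columns converge to their population values, and the other scores tend uniformly to zero. By part (a) of the proposition, with probability tending to one $\cA_k$ is block $k$ whenever $\cS_{k-1}$ is the union of blocks $1,\dots,k-1$.

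It remains to check that the penalty then removes nothing. Let $\tilde{\bm b}$ be the penalized solution in SEL2 or SEL3, and let $\hat{\bm b}$ be the least squares solution of the same regression. Comparing the objective at these two points gives $\mu|\tilde{\bm b}-\hat{\bm b}|_2^2\le\lambda_n|\hat{\bm b}|_1$, with probability tending to one. The right side is $o_P(1)$. By part (b), every entry of $\hat{\bm b}$ has a nonzero limit, and hence so does every entry of $\tilde{\bm b}$. Induction on $k\le N$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
Put $s=a\kappa+t$ and work on the event on which the assumptions hold. By \eqref{eq:noise}, $\nu=o_P(1)$. For $|\cS|<s$, Gram--Schmidt orthogonalization gives $\|(I-M_\cS)\bm\epsilon\|^2\le s\nu^2$, and we also have $|\ip{M_\cS X\bm\beta}{\bm\epsilon}|\le|\bm\beta|_1\nu$. Thus, uniformly in such $\cS$,
\[
\|M_\cS Y\|^2=E(\cS)+\|\bm\epsilon\|^2+o_P(1),
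\]
and all scores are within $o_P(1)$ of their noiseless values.

Write $E_k=E(\cS_k)$. Proposition~\ref{prop:basic}(a) and the Cauchy--Schwarz inequality give $\sum_{j\in\cT\setminus\cS_{k-1}}g_j^2\ge\mu E_{k-1}$. For ISIS, the least squares fit of $M_{\cS_{k-1}}Y$ on $X_{\cA_k}$ therefore lowers the squared norm of the residual by at least
\[
\frac1L\sum_{i\in\cA_k}\ip{X_i}{M_{\cS_{k-1}}Y}^2\ge rE_{k-1}-o_P(1),\qquad r=\frac\mu L\min\{1,a/t\}.
\]
For Van-ISIS, the least squares fit on $\cS_{k-1}\cup\cA_k$ lowers it by at least the largest squared score. This is at least $rE_{k-1}-o_P(1)$ with $r=\mu/t$.

In both cases the least squares coefficients have $\ell_1$ norm $O_P(1)$, so the penalized fit is worse by at most $\lambda_nO_P(1)$. Refitting on $\cS_k$ can only improve it. Hence $E_k\le(1-r)E_{k-1}+o_P(1)$. Since $E_0\le Ltb_+^2$ and $\kappa\ge\ell/r$, we obtain $E_\kappa\le\mu b_-^2/2+o_P(1)$. But $\cT\not\subset\cS_\kappa$ would imply $E_\kappa\ge\mu b_-^2$.
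\end{proof}

\section{Discussion}

The three screening criteria have different worst-case orders, and for large blocks the ratio between consecutive ones is the reciprocal of the extremal prediction variance $G$. These are statements about the worst case. The constants in Theorem~\ref{thm:lower} have not been optimized, and the theorem does not rank the criteria on typical designs.

One gap remains among the named algorithms. For Van-ISIS-R we have proved the lower bound, but the matching upper bound only for its non-penalized version. A deleted predictor can return, so the determinants in Step 3 of the proof of Theorem~\ref{thm:upper} no longer telescope. We do not know whether repeated deletion can raise the exponent $2-1/L$ for $a=1$.

\appendix
\section{Proof of preliminary results}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
(a) The vector $M_\cS X_i$ is a combination of the columns in $\cS\cup\{i\}$ with coefficient $1$ on $X_i$. The vector $M_\cS X\bm\beta$ is a combination of the columns in $\cS\cup\cT$ with coefficients $\beta_j$ on $\cT\setminus\cS$. Both lower bounds follow from (A2). The bound $d_i\le1$ follows from (A1), and the identity from $M_\cS X_\cS=0$.

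(b) The gain is the squared norm of the projection of $M_\cS X\bm\beta$ on the span of the vectors $M_\cS X_i$, $i\in\cA$. Projecting on one of them gives the first bound. Their Gram matrix $H$ satisfies $H\preceq\hat\Sigma_\cA\preceq LI$, and the gain equals $g_\cA^\top H^{-1}g_\cA$. This gives the second bound.

(c) We have $\det\hat\Sigma_{\cS\cup\cA}=\det\hat\Sigma_\cS\det H$, and $\det H\le\prod d_i^2$ by Hadamard's inequality. By concavity,
\[
\log x\ge\frac{(x-\mu)\log L+(L-x)\log\mu}{L-\mu}\qquad(\mu\le x\le L).
\]
The right side is affine in $x$ and equals $\log G$ at $x=1$. Sum over the eigenvalues of $\hat\Sigma_{\cS\cup\cA}$, whose mean is $1$ by (A1).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hardy}]
Put $\tau_r=(B_r^2-B_{r-1}^2)/Q_r$, $q_r=x_r^2/Q_r$ and $y_r=B_r^2/Q_r$, with $y_0=0$. Since $B_{r-1}^2/Q_r=(1-q_r)y_{r-1}$, we have $\tau_r=y_r-y_{r-1}+q_ry_{r-1}$. Expanding $B_r^2$ also gives
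\[
\tau_r=2\{q_ry_{r-1}(1-q_r)\}^{1/2}+q_r\le\tfrac12q_ry_{r-1}+2 .
\]
Eliminating $q_ry_{r-1}$ yields $\tau_r\le4-(y_r-y_{r-1})$. Now sum over $r$.
\end{proof}

Propositions \ref{prop:stat} and \ref{prop:chain} use one family of spectral densities, which leads from white noise towards a density with two values. Fourier coefficients, convolutions and norms on the circle refer to the measure $d\theta/2\pi$. For integers $D\ge0$ let
\[
K_D(\theta)=4^D\binom{2D}{D}^{-1}\cos^{2D}(\theta/2).
\]
This kernel has mean $1$ and is at most $(2D+1)\cos^{2D}(\theta/2)$. Define $K_u$ for real $u\ge0$ by linear interpolation. With $\Pi=[-\pi/L,\pi/L]$, put
\[
f_u=\frac{\phi(u)+L\,1_\Pi*K_u}{1+\phi(u)},\qquad f_u^-=f_u-\omega(u),\qquad f_u^+=L-\omega(u)-f_u .
\]
These are even trigonometric polynomials of degree at most $\lceil u\rceil$, and $f_u$ has mean $1$. Let $\gamma_j(u)$ denote the Fourier coefficients of $\log f_u$.

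\begin{lem}\label{lem:f}
The following hold uniformly in $u\ge0$.
\begin{enumerate}[label=(\roman*)]
\item The functions $f_u$, $f_u^-$ and $f_u^+$ take values in $(0,L)$. Their logarithms are $C$-Lipschitz in $u$, uniformly in $\theta$.
\item With $r=(1+u)^{1/3}$, we have $\gamma_0(u)=-(1-1/L)r+O(1)$, and for $j\ge1$ we have $\gamma_j(u)=r\sin(j\pi/L)/(\pi j)+O(1)$.
\item $\sum_{j\ge1}j\gamma_j(u)^2\le C(1+u)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $|\theta|\le\pi/2$,
\[
\frac{K_{D+1}}{K_D}=\frac{2D+2}{2D+1}\cos^2(\theta/2)\in[1/2,2],\qquad |\partial_\theta K_D|\le DK_D .
\]
For $\pi/2<|\theta|\le\pi$, the quantities $K_D$, $K_{D+1}$ and their derivatives are $O((D+1)^22^{-D})$, which is $O(\phi(D+1))$. Consequently, for noninteger $u$ in the first bound and for all $u$ in the second,
\begin{equation}\label{eq:kernel}
|\partial_uK_u|\le C(\phi+K_u),\qquad|\partial_\theta K_u|\le C(1+u)(\phi+K_u).
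\end{equation}

(i) Note that
\[
L-f_u=\frac{(L-1)\phi+L\,1_{\Pi^c}*K_u}{1+\phi}.
\]
Since $\phi\le1/\ee$, both $f_u$ and $L-f_u$ are at least $1.4\,\omega$. Thus $f_u^-\ge f_u/4>0$ and $f_u^+\ge(L-f_u)/4>0$. From \eqref{eq:kernel} and $|\phi'|\le\phi$, the two formulas for $f_u$ and $L-f_u$ give $|\partial_uf_u|\le Cf_u$ and $|\partial_uf_u|\le C(L-f_u)$. Together with $|\omega'|\le\omega$, this proves (i).

(ii) It suffices to show that $\|\log f_u+r1_{\Pi^c}\|_1\le C$. Since $\phi/2\le f_u\le L$, the integrand is $O(r)$, and we may assume that $u$ is large. For $3/r\le|\theta|\le\pi$,
\[
K_u(\theta)\le(2u+3)\exp\{-(u-1)\theta^2/4\}\le Cr^3\ee^{-9r/4}\le\phi .
\]
So $|1_\Pi*K_u-1_\Pi|\le\phi$ at all points of the circle at distance more than $3/r$ from $\pm\pi/L$. At such points $f_u\asymp1$ on $\Pi$ and $f_u\asymp\ee^{-r}$ off $\Pi$, and the integrand is $O(1)$. The remaining set has measure $O(1/r)$.

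(iii) By \eqref{eq:kernel}, $|\partial_\theta\log f_u|\le C(1+u)$. Parseval's identity gives $\sum j^2\gamma_j^2\le C(1+u)^2$.
\end{proof}

We use three classical facts; see \cite{gs} and \cite{simon}. Let $F>0$ be an even trigonometric polynomial of degree at most $D$. Let $\gamma_j$ be the Fourier coefficients of $\log F$, and let $\Delta_k$ be the determinant of the Toeplitz matrix $(\hat F(i-j))_{i,j\le k}$, with $\Delta_0=1$.
\begin{itemize}
\item (Szeg\H{o}'s theorem.) The ratio $\Delta_k/\Delta_{k-1}$ is nonincreasing with limit $\ee^{\gamma_0}$.
\item (Strong Szeg\H{o} theorem.) $\Delta_k\ee^{-k\gamma_0}\to\exp(\sum_{j\ge1}j\gamma_j^2)$.
\item (Fej\'er--Riesz.) The function $h_F(\zeta)=\exp(\gamma_0/2+\sum_{j\ge1}\gamma_j\zeta^j)$ is a real polynomial of degree at most $D$, and $|h_F(\ee^{\mathrm i\theta})|^2=F(\theta)$.
\end{itemize}
If $F,\tilde F\le L$ are two such polynomials, then
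\begin{equation}\label{eq:lip}
\|h_F-h_{\tilde F}\|_2\le\sqrt L\,\|\log F-\log\tilde F\|_2 .
\end{equation}
This follows from $|\ee^x-\ee^y|\le\max\{|\ee^x|,|\ee^y|\}\,|x-y|$ and Parseval's identity.

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Take vectors whose Gram matrix is the Toeplitz matrix of $f_u$. They have unit length because $f_u$ has mean $1$. The spectral bounds follow from $\omega(u)<f_u<L-\omega(u)$. We have $e_k^2=\Delta_k/\Delta_{k-1}$. By Szeg\H{o}'s theorem, $e_k^{2k}\le\Delta_k$ and $\Delta_k\ee^{-k\gamma_0}$ is nondecreasing. The strong theorem and Lemma~\ref{lem:f}(iii) then give
\[
e_k^2\le\exp\{\gamma_0(u)+C(1+u)^2/k\}.
\]
Lemma~\ref{lem:f}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
The columns will be moving averages with slowly changing coefficients, as in the theory of locally stationary processes \citep{dahlhaus}. We control their spectrum by the square root argument familiar from G{\aa}rding-type inequalities.

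\emph{Construction.} Let $\eta\in(0,1/2]$ be a small constant depending only on $L$. Define
\[
u_1=0,\qquad u_{i+1}=\min\Big\{u_i+\frac{\eta\,\phi(u_i)}{(1+u_i)^2},\ u_*\Big\},\qquad D_i=\lceil u_i\rceil\le i-1 .
\]
For $l\le i$, let $R_{li}$ be the coefficient of $\zeta^{i-l}$ in $h_F$ with $F=f_{u_i}$. Since $D_i\le i-1$, column $i$ contains all the coefficients, and so it has unit length. Define $R^-$ and $R^+$ in the same way from $f^-_{u_i}$ and $f^+_{u_i}$.

Call two indices $i<i'$ \emph{linked} if $i'-i\le D_{i'}$. For a linked pair, $x=u_{i'}-u_i$ satisfies
\[
x\le(1+u_i+x)\frac{\eta\,\phi(u_i)}{(1+u_i)^2}\le\eta(1+x).
\]
Hence $x\le1$, and then $x\le2\eta\phi(u_i)/(1+u_i)$ and $D_{i'}\le u_i+2$. The function $\phi(u)/(1+u)$ changes by a bounded factor on intervals of length one. So each index $i$ is linked to at most $2(u_i+2)$ indices $i'$, smaller or larger, and for each of them
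\begin{equation}\label{eq:link}
|u_{i'}-u_i|\le C\eta\,\phi(u_i)/(1+u_i).
\end{equation}
The constants here and in the proof of (a) do not depend on $\eta$.

\emph{Proof of (a).} Let $i<i'$. Columns $i$ and $i'$ of $R$ have disjoint supports unless the indices are linked. If they are linked, and column $i'$ were built from $u_i$ in place of $u_{i'}$, the inner product would be $\hat f_{u_i}(i'-i)$. By \eqref{eq:lip} and Lemma~\ref{lem:f}(i), it follows that
\[
\big|(R^\top R)_{ii'}-\hat f_{u_i}(i'-i)\big|\le C|u_{i'}-u_i| .
\]
The same statements hold for $R^\pm$ and $f^\pm$. Now $f_u-f_u^-=\omega(u)$ and $f_u+f_u^+=L-\omega(u)$ do not depend on $\theta$. Therefore the symmetric matrices
\[
R^\top R-(R^-)^\top R^-\qquad\text{and}\qquad R^\top R+(R^+)^\top R^+
\]
have diagonal entries $\omega(u_i)$ and $L-\omega(u_i)$, respectively. By \eqref{eq:link}, the absolute values of the other entries in row $i$ add up to at most $C\eta\phi(u_i)$. For small $\eta$ this is at most $\omega(u_i)/2$. By Gershgorin's theorem, all leading blocks of the first matrix are $\succeq\omega(u_*)I/2$, and those of the second are $\preceq\{L-\omega(u_*)/2\}I$. Since $(R^\pm)^\top R^\pm\succeq0$, this proves (a).

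We have $R_{ii}^2=\exp\gamma_0(u_i)$. By Lemma~\ref{lem:f}(i) and \eqref{eq:link}, we may also require of $\eta$ that
\begin{equation}\label{eq:diag}
R_{ll}\le1.05\,R_{ii}\qquad\text{whenever } R_{li}\ne0 .
\end{equation}
From now on $\eta$ is fixed.

\emph{Proof of (b).} By Lemma~\ref{lem:f}(ii), $R_{ii}^2\asymp\phi(u_i)^{1-1/L}\ge\delta$. The indices $i\le N$ with $u_i=u_*$ contribute at most $CN\delta$ to the sum. Among the indices with $u_i<u_*$, all but the last take a full step, and for them
\[
R_{ii}^2\le C(1+u_i)^2\phi(u_i)^{-1/L}(u_{i+1}-u_i).
\]
Summing, and adding $1$ for the last index, gives at most $C(1+u_*)^3\phi(u_*)^{-1/L}$.

\emph{Proof of (c).} Write $h_F(\zeta)/h_F(0)=\sum_j\psi_j\zeta^j$ for $F=f_u$. Then
\[
\psi_0=1,\qquad\psi_1=\gamma_1(u),\qquad\psi_2=\gamma_2(u)+\gamma_1(u)^2/2 .
\]
Since $\sin(\pi/L)>0$, Lemma~\ref{lem:f}(ii) shows that $\psi_1^2\asymp u^{2/3}$ and $\psi_2^2\asymp u^{4/3}$ for large $u$. Choose $u_0>0$ so that
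\begin{equation}\label{eq:psi}
\psi_1^2\ge8\quad\text{and}\quad\psi_2^2\ge4(u+2)\qquad\text{for all } u\ge u_0 .
\end{equation}
Let $n_0$ be the first index $i$ with $u_i\ge u_0$. It is the same for all $u_*\ge u_0$, so it depends only on $L$. Put $b_l=10^{(n_0-l)_+}$.

Fix $k<i$. Take the $\psi_j$ at $u=u_i$, so that $R_{i-j,i}=\psi_jR_{ii}$, and put $m=i-k$ and $\Psi=\sum_{j=0}^m\psi_j^2\ge1$. By \eqref{eq:diag}, and since $1.05\cdot11/18<2/3$, it suffices to prove
\begin{equation}\label{eq:order}
\sum_{j=0}^m|\psi_j|\frac{b_{i-j}}{b_k}\le\frac{11}{18}\Psi .
\end{equation}

If $i\le n_0$, then $b_{i-j}/b_k=10^{j-m}$. We have $|\psi_m|\le(\psi_0^2+\psi_m^2)/2\le\Psi/2$, and $|\psi_j|\le\sqrt\Psi\le\Psi$ for $j<m$. The sum is thus at most $\Psi/2+\Psi/9$.

If $i>n_0$, then \eqref{eq:psi} applies. The number of nonzero terms among $\psi_0,\dots,\psi_m$ is at most $2$ when $m=1$, and at most $D_i+1\le u_i+2$ when $m\ge2$. In either case it is at most $\Psi/4$. Since $b_{i-j}\le b_k$, the Cauchy--Schwarz inequality bounds the sum by $\Psi/2$. This proves \eqref{eq:order}.
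\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Note that $t\ge2$. Let $\mathcal H$ be the span of the trap and let $w=z/\|z\|$. Take a unit vector $w'\perp\mathcal H$. Let $v_1,\dots,v_t$ be the vertices of a regular simplex orthogonal to $\mathcal H$ and to $w'$, with $\sum v_j=0$ and $\|v_j\|^2=1-4\mu/t\ge1/2$. Put
\[
q=\sqrt{2\mu}\,(w+w'),\qquad X_j=v_j+q/\sqrt t .
\]
Then $\|q\|^2=4\mu$, $\|X_j\|=1$ and $Y=\sqrt t\,q$.

The $aN+t$ vectors span a space of dimension $aN+t$. Their Gram matrix therefore has the same spectrum as the following quadratic form on that space:
\[
x\mapsto\sum_{k,j}\ip{Z_{k,j}}x^2+\sum_j\ip{X_j}x^2=\sum_{k,j}\ip{Z_{k,j}}x^2+\ip qx^2+\sum_j\ip{v_j}x^2 .
\]
On the span of the simplex, the only eigenvalue is $(t-4\mu)/(t-1)\in[1,L)$. On $\mathcal H\oplus\mathbb Rw'$, the eigenvalues are at most $L-5\mu+\|q\|^2<L$. At a point $x+\chi w'$ with $x\in\mathcal H$, the form is at least $5\mu\|x\|^2+2\mu(\ip wx+\chi)^2$. The matrix $\left(\begin{smallmatrix}7&2\\2&2\end{smallmatrix}\right)$ has smallest eigenvalue $(9-\sqrt{41})/2>1$, so these eigenvalues also exceed $\mu$.

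Let $M$ be the projection orthogonal to blocks $1,\dots,k-1$. Replacing the response $z$ by $Y$ multiplies all scores in the trap by $\sqrt{2\mu t}/\|z\|\ge\sqrt{80}\,\mu$. Their order is unchanged, and those in block $k$ now exceed $8\mu$. On the other hand, $\ip{X_j}{MY}=\|Mq\|^2\le4\mu$ and $\|MX_j\|^2\ge\|v_j\|^2\ge1/2$. So the score of $X_j$ is at most $8\mu$, which proves (a).

The spectral bounds hold for every unit vector $w\in\mathcal H$, and the finitely many strict inequalities in (a) survive a small change of $w$. Each coefficient in (b) is a linear functional of $w$. None of these functionals is zero, because the $Z_{k,j}$ are linearly independent, and hence so are $MZ_{k,1},\dots,MZ_{k,a}$. Moving $w$ slightly, off finitely many hyperplanes, gives (b).
\end{proof}

\end{document}
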